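\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fm}{\mathfrak m}
\newcommand{\ft}{\mathfrak t}
\newcommand{\fc}{\mathfrak c}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cut}{Cut}

\title{\bf\Large On $K$-$P$ Problems of Arbitrary Rank: the Optimal Synthesis on a Density One Subset of Split Groups, and a Test for Global Optimality}
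\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The candidate time optimal trajectories of a K-P problem on a semisimple Lie group $G$ are known in closed form. The difficulty is to decide which of them are optimal. We prove two results, with no restriction on dimension or rank.

First let $G$ be of noncompact type with finite center. For a set of targets whose Haar density in large balls tends to one, the optimal control is unique, and the squared minimum time is the maximum of a fixed function over the $K$-conjugacy orbit of the target. This function is built from the Iwasawa decomposition and from a sub-Riemannian distance on $K$. For split groups, such as $SL(n,\R)$ and $Sp(2n,\R)$, that distance is the bi-invariant Riemannian one, so the function is explicit and the control is read off from a maximum point.

Next let $G$ be simply connected, of compact or noncompact type. We show that a geodesic with arbitrary endpoint is globally optimal if finitely many explicit Hermitian matrices are positive definite. In the compact case this sufficient condition is an equality of two Riemannian Morse indices. As an example, we determine the cut locus of $SL(3,\R)$ among the matrices whose consecutive singular values have sufficiently large ratios.
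\end{abstract}

\section*{List of Symbols}
\noindent
$\fg=\cK\oplus\cP$ -- Cartan decomposition, with components $Z=Z_\cK+Z_\cP$\\
$B$ -- multiple of the Killing form which is positive definite on $\cP$\\
$\langle\cdot|\cdot\rangle$, $|\cdot|$ -- associated positive inner product and norm on $\fg$\\
$X_u$, $E(u)$ -- trajectory and energy of the control $u$\\
$d(x)$ -- sub-Riemannian distance from the identity $\one$ to $x\in G$\\
$\kappa(y)$, $a(y)$ -- Iwasawa components of $y=\kappa(y)e^{a(y)}n$\\
$\delta(k)$ -- auxiliary sub-Riemannian distance from $\one$ to $k$ in $K$\\
$\Omega$ -- open subset of $K$ on which $\delta^2$ is smooth\\
$\dist$ -- Euclidean distance in a vector space, bi-invariant distance in $K$\\
$\Psi(y)$ -- the function $|a(y)|^2+\delta(\kappa(y))^2$\\
$\gamma(S)$ -- least value of $|\alpha(S)|$ over the restricted roots $\alpha$

\section{Introduction}

In a K-P problem the state evolves on a semisimple Lie group $G$ according to $\dot X=uX$, and the control $u$ is confined to the $\cP$ part of a Cartan decomposition $\fg=\cK\oplus\cP$. The minimum time to reach a target $x$ from the identity with $|u|\le1$ is a sub-Riemannian distance $d(x)$. Compact groups arise in the control of quantum systems. On $SL(n,\R)$ the controls are pure strains, and on $Sp(2n,\R)$ they are squeezing Hamiltonians. Jurdjevi\'c \cite{Jurd} showed that the optimal candidates are the curves
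$$X(t)=e^{tA}e^{tH},\qquad H=P-A,\quad A\in\cK,\quad P\in\cP$$
(see also \cite{BCG}). The problem of {\it optimal synthesis} is to find, for each target, which candidate is optimal.

To our knowledge, complete answers have been published only for three dimensional groups \cite{BR}, \cite{BZ}, \cite{GV}. Reduction by the conjugation action of $K$ was developed in \cite{AD} and applied to three level systems in \cite{ADS}. D'Alessandro and Sheller \cite{DS}, whose paper is our starting point, put a Riemannian metric on the regular part of the orbit space. They proposed to exclude cut points by means of nonpositive curvature of this metric, a hypothesis which they verified for $SU(2)$. In higher dimension there are results on quotients such as Stiefel manifolds \cite{AM}, sharp bounds for loops with given holonomy in Grassmannians of large codimension \cite{Son}, and asymptotics of $d$ near the identity \cite{BHY1}, \cite{BHY2}. For step two Carnot groups, which are the local models of K-P problems, H.-Q. Li \cite{Li} obtained a maximum formula for the distance on a part of the group.

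Our first result gives the synthesis for most targets in noncompact groups of any rank. For $SL(n,\R)$, with the Frobenius norm, it reads as follows. For $\xi\in SO(n)$ let $\xi^{T}x\xi=qr$, with $q$ orthogonal and $r$ upper triangular with positive diagonal, and let $\log q$ be a real skew-symmetric logarithm of least norm. Then
\begin{equation}\label{QR}
d(x)^2=\max_{\xi\in SO(n)}\Big(\sum_{j}(\log r_{jj})^2+|\log q|^2\Big)
\end{equation}
for all the targets reachable in time $R$ except a Haar fraction $O(1/R)$. The optimal control is unique and is read off from $q$ and $r$ at a maximum point. The same holds for every split group with finite center. For the other groups of noncompact type with finite center we obtain, again on a set of density one, an exact reduction to a sub-Riemannian problem on $K$.

Our second result applies to all K-P problems on simply connected groups, compact ones included. It is a finite test on $(A,P)$ which implies global optimality. On a compact group it says that $e^{tA}e^{tH}$ is optimal whenever the geodesics $e^{tH}$ in $G$ and $e^{tA}$ in $K$ are nondegenerate and have the same Morse index. On a noncompact group it implies that the geodesic is optimal up to time $2\pi/\|\ad A\|$, however large $P$ is. This is a statement of Cartan--Hadamard type, in the spirit of \cite{DS}, which needs no hypothesis on the curvature of the orbit space.

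We do not obtain the whole cut locus. The test is only a sufficient condition. The synthesis leaves out the targets near the walls of the Weyl chamber, and those whose rotation part is near the singularities of the distance on $K$.

Two classical ideas enter the proofs. One is the description of the Iwasawa components of $e^{tS}\xi$ by the Toda flow \cite{Symes}, \cite{DKV}, which we combine with Kostant's convexity theorem and a length estimate of \L ojasiewicz type. The other is Atiyah's observation that a Morse--Bott function with even indices on a connected manifold has no spurious local minima \cite{At}; see \cite{AP} for loop groups. Morse--Bott theory for the sub-Riemannian energy was used in \cite{AGL} at vertical points of Carnot groups.

Section \ref{Back} fixes the setting. Section \ref{Iwa} derives a lower bound for $d$ and a condition under which it is exact. Section \ref{Syn} verifies this condition and gives the synthesis. Section \ref{Test} contains the optimality test, whose proof is independent of sections \ref{Iwa} and \ref{Syn}. Section \ref{SL3} treats the cut locus of $SL(3,\R)$.

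\section{$K$-$P$ problems and their geodesics}\label{Back}

\subsection{$K$-$P$ problems}

Let $G$ be a connected real semisimple Lie group whose Lie algebra decomposes as $\fg=\cK\oplus\cP$, with
$$[\cK,\cK]\subseteq\cK,\qquad[\cK,\cP]\subseteq\cP,\qquad[\cP,\cP]=\cK .$$
Let $K$ be the connected subgroup with Lie algebra $\cK$. We assume that a multiple $B$ of the Killing form is positive definite on $\cP$ and definite on $\cK$. The problem is of {\it compact type} if $B>0$ on $\cK$, and of {\it noncompact type} if $B<0$ on $\cK$. The spaces $\cK$ and $\cP$ are $B$-orthogonal. Changing the sign of $B$ on $\cK$ if necessary gives an $\Ad(K)$-invariant inner product $\langle\cdot|\cdot\rangle$.

For $u\in L^2([0,1],\cP)$ let $X_u$ solve $\dot X=uX$, $X(0)=\one$. Put
$$E(u)=\int_0^1|u|^2dt,\qquad d(x)^2=\min\{E(u):X_u(1)=x\}.$$
The minimum is attained and $d$ is continuous \cite{ABB}. Right invariance and the symmetry under $K$ give
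$$d(xy)\le d(x)+d(y),\qquad d(x^{-1})=d(x),\qquad d(kxk^{-1})=d(x)\quad(k\in K).$$

\subsection{Geodesics}

The differential of the endpoint map $u\mapsto X_u(1)$, translated on the left to the identity, is
\begin{equation}\label{dEnd}
v\longmapsto\int_0^1\Ad(X_u(t)^{-1})\,v(t)\,dt .
\end{equation}

\begin{lemma}\label{mult}
Let $X=X_u$ and $H,\zeta\in\fg$.

(i) If $u(t)=(\Ad(X(t))H)_\cP$, then, with $P=H_\cP$ and $A=-H_\cK$,
\begin{equation}\label{geo}
u(t)=\Ad(e^{tA})P,\qquad X(t)=e^{tA}e^{tH},\qquad(\Ad(X(t))H)_\cK=-A .
\end{equation}

(ii) If $\Ad(X(t))\zeta\in\cK$ for all $t$, then $[u(t),\zeta]=0$ for almost all $t$.
\end{lemma}

\begin{proof}
The curve $Z=\Ad(X)H$ satisfies $\dot Z=[u,Z]$. In (i) this is $[Z_\cP,Z_\cK]\in\cP$, so $Z_\cK=-A$ and $\dot u=[A,u]$. The formula for $X$ is checked by differentiation. In (ii) the derivative of $\Ad(X)\zeta$ lies both in $\cK$ and in $[\cP,\cK]\subseteq\cP$, so it vanishes.
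\end{proof}

We call (\ref{geo}) the {\it geodesic} with data $H=P-A$. Since the distribution has step two, every minimizer is of this form \cite{BCG}, \cite{ABB}. The {\it cut time} $t_{\rm cut}$ is the supremum of the $t$ for which $d(X(t))=t|P|$. The {\it cut locus} is the set of the points $X(t_{\rm cut})$ with $t_{\rm cut}<\infty$.

If $t_{\rm cut}>1$, then $X$ is the only minimizer to $X(1)$. Indeed, a second one followed by the continuation of $X$ would be a minimizer which is not analytic.

\section{A lower bound from the Iwasawa decomposition}\label{Iwa}

In this section and the next, $G$ is of noncompact type with finite center, so $K$ is compact. We use the standard structure theory \cite{Helg}. Let $\theta$ be the Cartan involution, $\fa\subseteq\cP$ a maximal abelian subspace, $\fn$ the sum of the positive restricted root spaces, and $N=e^\fn$. Let $M$ and $M'$ be the centralizer and the normalizer of $\fa$ in $K$, and let $W=M'/M$. Let $\fm$ be the Lie algebra of $M$ and $\cQ$ its orthogonal complement in $\cK$. The group $G$ is {\it split} if $\fm=0$. Each $y\in G$ factors uniquely and smoothly as
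$$y=\kappa(y)\,e^{a(y)}\,n,\qquad\kappa(y)\in K,\quad a(y)\in\fa,\quad n\in N .$$

Every element of $\cP$ has the form $b+\nu-\theta\nu$ with $b\in\fa$, $\nu\in\fn$. Its projection to $\fa\oplus\cK$ along $\fn$ is
\begin{equation}\label{Pi}
\Pi(b+\nu-\theta\nu)=b-(\nu+\theta\nu).
\end{equation}
Since $B(\nu,\nu)=0$, the map $\Pi$ is an isometry of $\cP$ onto $\fa\oplus\cQ$. It commutes with $\ad\fm$.

We have $\cQ+[\cQ,\cQ]=\cK$. Indeed, an element of $\cK$ orthogonal to the left side lies in $\fm$ and commutes with $\cQ$. By (\ref{Pi}) it commutes with $\cP$, and so it is zero. Thus $\cQ$ defines a left invariant sub-Riemannian distance on $K$, of step at most two. Let $\delta(k)$ be the distance from $\one$ to $k$, and let $\Omega$ be the largest open set on which $\delta^2$ is smooth. Both are invariant under conjugation by $M'$.

The set $\Omega$ has full measure in $K$, by two known facts. In step two the squared distance is locally Lipschitz \cite{AL}. And a squared distance from a point which is differentiable almost everywhere is smooth on an open set of full measure \cite{Rif}. In the split case $\delta(k)=\dist(\one,k)$, and $\Omega$ is the complement of the Riemannian cut locus $\Cut(K)$.

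Define
$$\Psi(y)=|a(y)|^2+\delta(\kappa(y))^2,\qquad\Psi_{\max}(x)=\max_{\xi\in K}\Psi(\xi^{-1}x\xi).$$

\begin{lemma}\label{lift}
For every control, $E(u)\ge\Psi(X_u(1))$. For every $y\in G$ there is a control with $X_u(1)\in yN$ and $E(u)=\Psi(y)$.
\end{lemma}

\begin{proof}
Write a curve in $G$ as $X=\kappa e^an$. Then
$$\Ad(\kappa^{-1})(\dot XX^{-1})=\kappa^{-1}\dot\kappa+\dot a+\Ad(e^a)(\dot nn^{-1}),$$
and the last term lies in $\fn$. If $\dot XX^{-1}=u\in\cP$, it follows that
\begin{equation}\label{split}
\dot a+\kappa^{-1}\dot\kappa=\Pi(\Ad(\kappa^{-1})u),\qquad\kappa^{-1}\dot\kappa\in\cQ,\qquad|u|^2=|\dot a|^2+|\kappa^{-1}\dot\kappa|^2 .
\end{equation}
Integration gives the inequality.

Conversely, let $\kappa(t)$ be a constant speed $\delta$-minimizer from $\one$ to $\kappa(y)$, and let $a(t)=ta(y)$. Define $u$ by the first equation in (\ref{split}). Define $n(t)\in N$ by $n(0)=\one$ and $\Ad(e^a)(\dot nn^{-1})=\Ad(\kappa^{-1})u-\dot a-\kappa^{-1}\dot\kappa$. Then $X_u=\kappa e^an$ and $E(u)=\Psi(y)$.
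\end{proof}

By conjugation invariance of $d$ we obtain
\begin{equation}\label{lower}
d(x)^2\ge\Psi_{\max}(x)\qquad\text{for all }x\in G .
\end{equation}
The control given by the lemma misses its target by an element of $N$. The next result says that this error disappears at a critical point of $\Psi$ on the orbit.

\begin{proposition}\label{exact}
Suppose that $\kappa(y)\in\Omega$, that no restricted root vanishes on $a(y)$, and that $\xi=\one$ is a critical point of $\xi\mapsto\Psi(\xi^{-1}y\xi)$. Then
$$d(y)^2=\Psi(y)=\Psi_{\max}(y).$$
There is exactly one minimizer to $y$. Its data $H$ lie in $\fm\oplus\fa\oplus\fn$, have $\fa$-component $a(y)$, and are given by $2B(H,Z)=\frac{d}{ds}\big|_{s=0}\Psi(ye^{sZ})$ for $Z\in\fg$.
\end{proposition}

\begin{proof}
Take $u$ as in Lemma \ref{lift}, and write $y'=X_u(1)$ and $y=y'n_0$ with $n_0\in N$. The function $\Psi$ is smooth near $y$ and $y'$. Define $H$ by $2B(H,Z)=\frac d{ds}\big|_0\Psi(y'e^{sZ})$. The control $u$ is an unconstrained minimum of $E(u)-\Psi(X_u(1))$. By (\ref{dEnd}), $u=(\Ad(X_u)H)_\cP$, and Lemma \ref{mult} gives $(\Ad(y')H)_\cK=H_\cK$.

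Since $\Psi$ is right $N$-invariant, $H$ is $B$-orthogonal to $\fn$, that is, $H\in\fm\oplus\fa\oplus\fn$. Right multiplication by $e^Z$ with $Z\in\fa$ fixes $\kappa$ and adds $Z$ to $a$. Hence the $\fa$-component of $H$ is $a(y)$.

The differential of $\Psi$ at $y$ is represented in the same way by $H_1=\Ad(n_0^{-1})H$. The criticality assumption says that $B(H_1,Z-\Ad(y^{-1})Z)=0$ for all $Z\in\cK$. Therefore
$$(H_1)_\cK=(\Ad(y)H_1)_\cK=(\Ad(y')H)_\cK=H_\cK .$$
On the other hand $H_1-H\in\fn$, and $\fn\cap\cP=0$. So $H_1=H$. As $\Ad(n_0)$ is unipotent, this gives $[H,\log n_0]=0$.

Now $\ad H$ acts on $\fn$ by a block triangular matrix. Its diagonal blocks are $\alpha(a(y))$ plus a skew-symmetric operator, so it is invertible. Hence $n_0=\one$ and $u$ reaches $y$. Together with (\ref{lower}) this proves the formula. Finally, any minimizer to $y$ is a minimum of $E(u)-\Psi(X_u(1))$, and so it has the same data $H$.
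\end{proof}

\section{The optimal synthesis away from the walls}\label{Syn}

By the polar decomposition, every target is $K$-conjugate to
$$x=ke^S,\qquad k\in K,\quad S\in\fa\text{ dominant}.$$
For $b\in\fa$ let $\gamma(b)=\min_\alpha|\alpha(b)|$. In $SL(n,\R)$, $\gamma(S)$ is the logarithm of the least ratio of consecutive singular values of $x$. The letter $c$ denotes positive constants which depend only on $G$ and $B$. We put $\delta_0=\max_K\delta$.

We use Kostant's linear convexity theorem \cite{Kos}: the orthogonal projection of $\Ad(K)S$ to $\fa$ is the convex hull of $WS$. If $S$ is dominant and $b$ is in this hull, then $S-b$ is a nonnegative combination of simple roots. In particular, $\langle\Ad(\eta)S_1|S_2\rangle\le\langle S_1|S_2\rangle$ for dominant $S_1,S_2$ and $\eta\in K$.

\begin{lemma}\label{toda}
Let $S$ be dominant and $\xi\in K$. Put $a_1=a(e^S\xi)$, $\kappa_1=\kappa(e^S\xi)$ and $\Delta=|S|^2-|a_1|^2$. Then $\Delta\ge0$, and:

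(i) $(\gamma(S)+\gamma(a_1))\dist(a_1,WS)\le c\Delta$.

(ii) $\gamma(S)\,\delta(\xi^{-1}\kappa_1)^2\le c\Delta$.

(iii) If $\gamma(S)\ge1$ and $\Delta\le\delta_0^2$, then $\dist(\xi,M')\le c\,\gamma(S)^{-1/2}$.
\end{lemma}

\begin{proof}
Let $b$ be a dominant element of the convex hull of $WS$, and write $S-b=\sum c_j\alpha_j$ with $c_j\ge0$. Then $|S|^2-|b|^2=\langle S-b|S+b\rangle\ge(\gamma(S)+\gamma(b))\sum c_j$. By $W$-invariance,
\begin{equation}\label{hull}
(\gamma(S)+\gamma(b))\dist(b,WS)\le c\,(|S|^2-|b|^2)
\end{equation}
for every $b$ in the hull.

Let $\kappa(t)=\kappa(e^{tS}\xi)$, and decompose along the positive roots:
$$L(t):=\Ad(\kappa(t)^{-1})S=b(t)+\sum_{\alpha>0}(\nu_\alpha-\theta\nu_\alpha),\qquad b(t)\in\fa .$$
By (\ref{split}) we have $a_1=\int_0^1b\,dt$ and $\kappa^{-1}\dot\kappa=-\sum(\nu_\alpha+\theta\nu_\alpha)$. The points $b(t)$ lie in the hull, so $a_1$ does too, and (i) follows from (\ref{hull}). The speed $\sigma=|\kappa^{-1}\dot\kappa|$ satisfies
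$$\sigma^2=|L-b|^2=|S|^2-|b|^2,\qquad\int_0^1\sigma^2dt\le\Delta .$$

For (ii), assume $\gamma:=\gamma(S)>0$. The equation for $\kappa$ is autonomous, so $\sigma$ vanishes either everywhere or nowhere. We may assume the latter. Let $Z\in\fa$ be the vector on which all simple roots equal $1$, and let $h(t)=\langle b(t)|Z\rangle=B(L,Z)$. From $\dot L=[L,\kappa^{-1}\dot\kappa]$ we get
$$\dot h=\sum_{\alpha>0}\alpha(Z)\,|\nu_\alpha-\theta\nu_\alpha|^2,\qquad\text{so}\qquad\sigma^2\le\dot h\le c\,\sigma^2 .$$
Thus $h$ increases through an interval $I$ of length at most $c\Delta$. Let $V$ be the finite set $\{\langle wS|Z\rangle:w\in W\}$. By (\ref{hull}), $\gamma\dist(h,V)\le c\,\sigma^2$. Therefore
\begin{equation}\label{length}
\int_0^1\sigma\,dt\le\int_0^1\frac{\dot h}{\sigma}\,dt\le\frac c{\sqrt\gamma}\sum_{v\in V}\int_I\frac{dh}{\sqrt{|h-v|}}\le c\,\sqrt{\Delta/\gamma}.
\end{equation}
This proves (ii).

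For (iii), choose $t_0$ with $\sigma(t_0)^2\le\Delta\le\delta_0^2$. By (\ref{hull}) there is $m\in M'$ with $|L(t_0)-\Ad(m^{-1})S|\le c$. Equivalently, $\eta=m\kappa(t_0)^{-1}$ satisfies $|S-\Ad(\eta)S|\le c$. The vector $S'=S-\gamma Z$ is dominant, so Kostant's inequality gives $\langle Z-\Ad(\eta)Z\,|\,S'-\Ad(\eta)S'\rangle\ge0$. Consequently
$$\gamma\,|Z-\Ad(\eta)Z|\le|S-\Ad(\eta)S|\le c .$$
The orbit of $Z$ is an embedded copy of $K/M$, so $\dist(\kappa(t_0),M')\le c/\gamma$. Now apply (\ref{length}).
\end{proof}

\begin{theorem}\label{general}
Let $G$ be of noncompact type with finite center, and let $x=ke^S$ with $k\in K$ and $S$ dominant.

(a) There is a constant $c$ such that, if $\gamma(S)\ge c$ and $\dist(k,K\setminus\Omega)\ge c\,\gamma(S)^{-1/2}$, then
$$d(x)^2=\max_{\xi\in K}\Psi(\xi^{-1}x\xi),$$
and there is exactly one minimizer to $x$. For any maximum point $\xi$, it is the conjugate by $\xi$ of the geodesic which Proposition \ref{exact} assigns to $\xi^{-1}x\xi$.

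(b) For all $k$ and $S$,
\begin{equation}\label{pyth}
d(ke^S)^2\ge|S|^2+\delta(k)^2 .
\end{equation}
The difference of the two sides tends to $0$ as $\gamma(S)\to\infty$, uniformly in $k\in K$.
\end{theorem}

\begin{proof}
Let $\xi$ be a maximum point, $y=\xi^{-1}x\xi$ and $\gamma=\gamma(S)\ge1$. In the notation of Lemma \ref{toda}, $a(y)=a_1$ and $\kappa(y)=\xi^{-1}k\kappa_1$. The inequality $\Psi(y)\ge\Psi(x)$ reads
\begin{equation}\label{Delta}
\Delta\le\delta(\kappa(y))^2-\delta(k)^2\le\delta_0^2 .
\end{equation}
By part (i) of the lemma, $a(y)$ is within $c/\gamma$ of $WS$. So no root vanishes on it when $\gamma$ is large. By parts (ii) and (iii), $\xi$ and $\kappa_1$ are within $c\gamma^{-1/2}$ of the same $m\in M'$. Hence $\kappa(y)$ is within $c\gamma^{-1/2}$ of $m^{-1}km$. Since $\Omega$ is $M'$-invariant, the hypotheses of (a), with a large enough constant, imply $\kappa(y)\in\Omega$. Proposition \ref{exact} then proves (a).

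Inequality (\ref{pyth}) is $d(x)^2\ge\Psi(x)$. By uniform continuity of $\delta$, the preceding estimates also give
$$\Psi_{\max}(x)\le|S|^2+\delta(\kappa(y))^2=|S|^2+\delta(k)^2+o(1).$$
With (a), this proves the convergence in (b), uniformly on compact subsets of $\Omega$.

To treat all of $K$, use $k_1k_2e^S=\big(k_1(k_2e^{S/2})k_1^{-1}\big)\big(k_1e^{S/2}\big)$, which gives
\begin{equation}\label{halves}
d(k_1k_2e^S)^2\le2\,d(k_1e^{S/2})^2+2\,d(k_2e^{S/2})^2 .
\end{equation}
Fix $k_0\in K$ and $\epsilon>0$. As $\Omega$ is open and dense, we can choose $k_1\in\Omega$ near the midpoint of a $\delta$-minimizer to $k_0$ so that $k_1^{-1}k_0\in\Omega$ and $2\delta(k_1)^2+2\delta(k_1^{-1}k_0)^2<\delta(k_0)^2+\epsilon$. These conditions persist, with the same $k_1$, for all $k$ in a compact neighborhood of $k_0$. On that neighborhood (\ref{halves}) gives $d(ke^S)^2\le|S|^2+\delta(k)^2+2\epsilon$ for large $\gamma$. Finitely many such neighborhoods cover $K$.
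\end{proof}

For split groups everything in this theorem is explicit, and the estimates improve. Let $\tau(A)$ be the cut time of $e^{tA}$ in $K$ for the bi-invariant metric.

An element $H$ for which $\ad H$ has real spectrum is $K$-conjugate to an element of $\fa\oplus\fn$. To see this, move its semisimple part into $\fa$, then move its nilpotent part into $\fn$ inside the centralizer, and use $G=Ke^\fa N$. We write $\gamma(H)$ for the value of $\gamma$ on the resulting $\fa$-component. It depends only on the spectrum of $\ad H$.

\begin{theorem}\label{splitthm}
Let $G$ be split with finite center.

(a) If $\ad H$ has real spectrum, the geodesic $e^{tA}e^{tH}$ has $t_{\rm cut}\ge\tau(A)$. If $A\ne0$ is fixed and such $H$ varies with $\gamma(H)\to\infty$, then $t_{\rm cut}\to\tau(A)$.

(b) There is a constant $c$ with the following property. Let $x=ke^S$, with $S$ dominant, $\gamma(S)\ge c$ and $\dist(k,\Cut(K))\ge c/\gamma(S)$. Then $d(x)^2=\Psi_{\max}(x)$, and $x$ is not in the cut locus. If $y=\xi^{-1}x\xi$ realizes the maximum, the unique optimal control is $\Ad(\xi e^{tA})P$, where $A$ is the shortest logarithm of $\kappa(y)$ in $\cK$ and $P=\Pi^{-1}(a(y)+A)$.

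(c) For large $\gamma(S)$ and all $k\in K$, the two sides of (\ref{pyth}) differ by at most $c/\gamma(S)$.
\end{theorem}

\begin{proof}
We begin with (b), in the notation of the previous proof. Put $\ell=\delta(\xi^{-1}\kappa_1)$. The element $\kappa(y)$ is conjugate to $k\kappa_1\xi^{-1}$, which is at distance $\ell$ from $k$. Since $\delta$ is now a class function, (\ref{Delta}) gives $\Delta\le2\delta_0\ell$. Lemma \ref{toda}(ii) then gives
\begin{equation}\label{ell}
\ell\le c/\gamma(S).
\end{equation}
The set $\Cut(K)$ is conjugation invariant. So $\kappa(y)\in\Omega$ under the hypotheses of (b), and Proposition \ref{exact} applies. The minimizer to $y$ has $H\in\fa\oplus\fn$. For any such $H$, with $\fa$-component $H_\fa$, we have $e^{tH}\in e^\fa N$, and therefore
\begin{equation}\label{tri}
\kappa(X(t))=e^{tA},\qquad a(X(t))=tH_\fa,\qquad\Pi(P)=H_\fa+A .
\end{equation}
The equality $|P|^2=\Psi(y)$ shows that $A$ is a shortest logarithm of $\kappa(y)$. It is unique, and $\tau(A)>1$, because $\kappa(y)\notin\Cut(K)$.

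By (\ref{tri}), every geodesic with $H\in\fa\oplus\fn$ has $\Psi(X(t))=t^2|P|^2$ for $t\le\tau(A)$. By Lemma \ref{lift} it is optimal up to time $\tau(A)$. This completes (b) and proves the first statement of (a).

For (c), note that (\ref{ell}) gives $\Psi_{\max}(ke^S)\le|S|^2+\delta(k)^2+c/\gamma(S)$. The midpoints of the minimizing geodesics of $K$ issuing from $\one$ form a compact subset of $\Omega$. Apply (\ref{halves}) and (b), taking for $k_1=k_2$ the midpoint of a minimizing geodesic to $k$.

It remains to prove the limit in (a). Conjugate $H$ into $\fa\oplus\fn$; this changes neither $|A|$ nor $\delta(e^{tA})$. Fix $t>0$ and write $X(t)=\xi^{-1}k_te^{S_t}\xi$ with $S_t$ dominant. Lemma \ref{toda} applies with $a_1=tH_\fa$, and by (\ref{pyth})
$$\Delta_t:=|S_t|^2-t^2|H_\fa|^2\le t^2|A|^2 .$$
Part (i) of the lemma gives $\gamma(S_t)\to\infty$, and part (ii) gives $\delta(k_t)\to\delta(e^{tA})$. By (c),
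\begin{equation}\label{asy}
d(X(t))^2=t^2|H_\fa|^2+\Delta_t+\delta(e^{tA})^2+o(1).
\end{equation}
For $t\le\tau(A)$ the geodesic is optimal, so (\ref{asy}) forces $\Delta_t\to0$. The number $|S_t|$ is the distance by which $e^{tH}$ moves the base point of the symmetric space $G/K$. Hence $|S_{jt}|\le j|S_t|$ and $\Delta_{jt}\le j^2\Delta_t$ for positive integers $j$, so $\Delta_t\to0$ for every $t$. For $t>\tau(A)$ we have $\delta(e^{tA})<t|A|$. Then (\ref{asy}) shows that $d(X(t))<t|P|$ when $\gamma(H)$ is large.
\end{proof}

For $SL(n,\R)$, part (b) gives formula (\ref{QR}). The optimal control is $\xi e^{tA}Pe^{-tA}\xi^T$, where $A=\log q$ and $P$ is the symmetric matrix with $P_{jj}=\log r_{jj}$ and $P_{ij}=A_{ij}$ for $i>j$.

\begin{corollary}\label{density}
Let $G$ be of noncompact type with finite center. The $K$-conjugates of the targets in Theorem \ref{general}(a) fill a fraction of the Haar measure of the ball $\{d\le R\}$ which tends to $1$ as $R\to\infty$. If $G$ is split, the conjugates of the targets in Theorem \ref{splitthm}(b) fill a fraction $1-O(1/R)$.
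\end{corollary}

\begin{proof}
In the coordinates $\eta ke^S\eta^{-1}$, with $\eta,k\in K$ and $S$ dominant, Haar measure is $J(S)\,d\eta\,dk\,dS$, where $J(S)=\prod_{\alpha>0}\sinh^{m_\alpha}\alpha(S)$ and $m_\alpha$ are the root multiplicities. With $c_0=\max_Kd$, the ball lies between the sets $\{|S|\le R-c_0\}$ and $\{|S|\le R\}$. These have comparable measures, since $J(S)\le cJ((1-c_0/R)S)$ for $|S|\le R$ and $R\ge2c_0$. So it suffices to bound the exceptional fraction of $\{|S|\le R\}$.

Let $2\rho=\sum_{\alpha>0}m_\alpha\alpha$. This vector lies in the open chamber, so the measure of $\{|S|\le R\}$ is at least $c^{-1}e^{2|\rho|R}$ for large $R$. For the same reason there is $\epsilon>0$ such that $|S|\le R$ and $\gamma(S)\le\epsilon R$ imply $\rho(S)\le(1-\epsilon)|\rho|R$. As $J\le e^{2\rho}$, these $S$ contribute an exponentially small fraction.

For the other $S$, an exceptional $k$ lies within $cR^{-1/2}$ of the closed null set $K\setminus\Omega$. The measure of this neighborhood tends to $0$. In the split case $k$ lies within $c/R$ of $\Cut(K)$, which is the image under $\exp$ of the boundary of a convex body in $\cK$. That neighborhood has measure $O(1/R)$.
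\end{proof}

\section{A test for global optimality}\label{Test}

In this section $G$ is {\it simply connected}, of compact or noncompact type, and its center may be infinite. For a geodesic with data $H=P-A$ and for real $\omega$, consider the operator $D_\omega=\omega+i\ad H$ on $\fg_\C$. It is self-adjoint for the Hermitian form $B(y,\bar z)$. Its block on $\cK_\C$ is $\omega-i\ad A$. When this block is invertible, its Schur complement is the Hermitian operator on $\cP_\C$
$$\Sigma(\omega)=\omega-i\ad A+\ad P\,\big((\omega-i\ad A)|_{\cK_\C}\big)^{-1}\ad P .$$
We say that the geodesic {\it passes the test} if
\begin{equation}\label{T}
\Sigma(2\pi m)\ \text{is defined and positive definite for }m=1,2,\dots
\end{equation}
Positivity is automatic when $2\pi m>\|\ad A\|+\|\ad P\|$. So (\ref{T}) is a finite and open condition on $H$.

To show that (\ref{T}) implies optimality, we compare the geodesic with a larger family of trajectories, on which the energy has only even Morse indices. Put $k=e^A$ and $g=e^H$. Let $C$ be the conjugacy class of $g$ in $G$, and let
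$$Y=\{u\in L^2([0,1],\cP):k^{-1}X_u(1)\in C\}.$$
This set contains every control which reaches $e^Ae^H$. We call $H$ {\it generic} if the following three conditions hold.
\begin{itemize}
\item[(G1)] The eigenvalue $1$ of $\Ad g$ has algebraic multiplicity equal to the rank of $\fg_\C$. Then $H$ is regular semisimple, and the fixed space of $\Ad g$ is a Cartan subalgebra.
\item[(G2)] The fixed space of $\Ad k$ in $\cK$ is a maximal abelian subalgebra $\ft$ of $\cK$.
\item[(G3)] Let $\Gamma\subset\C^*$ be the group generated by the eigenvalues of $\Ad g$. Then $\exp\tr(i\ad\zeta\,\ad A)\notin\Gamma$ for every nonzero $\zeta\in\ft$ such that $i\ad\zeta$ has integer spectrum.
\end{itemize}

\begin{lemma}\label{dense}
Generic elements are dense in $\fg$.
\end{lemma}

\begin{proof}
Condition (G1) is open and dense. So is the condition that no nonzero $\zeta\in\cK$ commutes with $H$. Indeed, it is Zariski open, and it holds when $A$ is regular in $\cK$ and $P$ has a nonzero component in each weight space of $\cP_\C$ for the centralizer of $A$ in $\cK$.

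At an $H$ satisfying both conditions, the projection $\Ad(G)H\to\cK$ is a submersion, because a vector orthogonal to the image of its differential commutes with $H$. Moving $H$ slightly in its orbit, we can therefore move $A$ freely in a neighborhood, while keeping (G1) and $\Gamma$. For a fixed countable group $\Gamma$, conditions (G2) and (G3) exclude only the conjugates of countably many affine hyperplanes in a maximal abelian subalgebra of $\cK$.
\end{proof}

\begin{lemma}\label{manifold}
If $H$ is generic, $Y$ is a closed connected Hilbert submanifold, and $E|_Y$ satisfies the Palais--Smale condition.
\end{lemma}

\begin{proof}
The class $C$ is a closed submanifold. This is known for semisimple classes in the adjoint group \cite{BHC}, and $C$ is a component of the preimage of such a class.

Let $u\in Y$, $X=X_u$ and $g'=k^{-1}X(1)$. Let $\fc_u$ be the fixed space of $\Ad g'$, a Cartan subalgebra. It is the $B$-orthogonal complement of the left translated tangent space $(\Ad(g')^{-1}-1)\fg$ of $kC$ at $X(1)$. By (\ref{dEnd}), the endpoint map is transversal to $kC$ provided that
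\begin{equation}\label{trans}
\zeta\in\fc_u\ \text{ and }\ \Ad(X(t))\zeta\in\cK\ \text{ for all }t\qquad\Longrightarrow\qquad\zeta=0 .
\end{equation}

Suppose that $\zeta\ne0$ violates this. By Lemma \ref{mult}(ii), $\zeta\in\cK$ commutes with almost every $u(t)$. It is fixed by $X(1)$ and by $g'$, hence by $k$, so $\zeta\in\ft$. The elements of $\ft$ commuting with almost every $u(t)$ form the common kernel of some weights of the torus $e^{\ad\ft}$. We may thus replace $\zeta$ by such an element for which $i\ad\zeta\neq0$ has integer spectrum. It is fixed by $k$ and by all $X(t)$, and therefore by $g'$.

Let $V_j\subseteq\fg_\C$ be the eigenspace of $i\ad\zeta$ with eigenvalue $j$. On the centralizer of $\zeta$ in $G$ define the character
$$\chi(z)=\prod_j\det(\Ad z|_{V_j})^j .$$
Its differential $Z\mapsto\tr(i\ad\zeta\,\ad Z)$ vanishes on elements of $\cP$, so $\chi(X(t))=1$. Hence $\chi(k)=\chi(g')^{-1}\in\Gamma$, contrary to (G3). This proves (\ref{trans}). So $Y$ is a closed submanifold, and its normal space at $u$ consists of the functions $(\Ad(X(t))\zeta)_\cP$ with $\zeta\in\fc_u$.

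The endpoint map of a sub-Riemannian manifold is a Hurewicz fibration for the $L^2$ topology on controls \cite{BL}. Here its domain is contractible and $G$ is simply connected, so its fibers are path connected. As $kC$ is path connected, so is $Y$.

Finally, let $u_j$ be a Palais--Smale sequence. It is bounded, and $u_j-(\Ad(X_{u_j})\zeta_j)_\cP\to0$ for some $\zeta_j\in\fc_{u_j}$. Along a subsequence, $u_j$ converges weakly to some $u\in Y$ and $X_{u_j}\to X_u$ uniformly. The $\zeta_j$ are bounded, since otherwise a limit of $\zeta_j/|\zeta_j|$ would violate (\ref{trans}). Hence a subsequence of $u_j$ converges strongly.
\end{proof}

\begin{lemma}\label{even}
If $H$ is generic, $E|_Y$ is a Morse--Bott function whose indices are finite and even. The geodesic with data $H$ is a critical point, and its index is zero if it passes the test.
\end{lemma}

\begin{proof}
By the description of the normal space and Lemma \ref{mult}, the critical points are the geodesics $u\in Y$ with data $H'=P'-A'$ in $\fc_u$. The given geodesic is one of them. Fix a critical point and put $h=k^{-1}e^{A'}\in K$, so that $g'=he^{H'}$. Both $g'$ and $e^{H'}$ fix $\fc_u$ pointwise, hence so does $h$. In particular $h$ fixes $H'$, and therefore its components $A'$ and $P'$. Then $k=e^{A'}h^{-1}$ fixes $A'$, so $A'\in\ft$.

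{\it Second variation.} Write controls as $\Ad(e^{tA'})(P'+v(t))$. The curve $Z=e^{-tA'}X$ satisfies $\dot Z=(H'+v)Z$. The constraint becomes $hZ(1)\in C$, and
$$E=\int_0^1B(H'+v,H'+v)\,dt-B(A',A').$$
Take a smooth curve $v^s$ in $Y$ with $v^0=0$, and let $v$ now denote its tangent vector at $s=0$. Write $hZ_s(1)=f_sg'f_s^{-1}$, with $f_s\in G$ smooth and $f_0=\one$. Set $\phi_s(t)=Z_s(t)f_se^{-tH'}$. Then
$$h\phi_s(1)h^{-1}=\phi_s(0),\qquad H'+v^s=\Ad(\phi_s)\big(H'+\phi_s^{-1}\dot\phi_s\big).$$
Write $\phi_s=\exp y^s$, with $y^s=sy+O(s^2)$ in $W^{1,2}$. We have $\Ad(h)y^s(1)=y^s(0)$, so $\int_0^1B(H',\dot y^s)\,dt=0$. Expanding $\phi_s^{-1}\dot\phi_s=\dot y^s-\frac12[y^s,\dot y^s]+O(s^3)$, we find $E=|P'|^2+s^2Q(v)+O(s^3)$, where
$$v=\dot y-[H',y],\qquad Q(v)=\int_0^1B(v,\dot y)\,dt,\qquad\Ad(h)y(1)=y(0).$$

{\it Fourier expansion.} For real $\omega$ let $\fg_\omega=\cK_\omega\oplus\cP_\omega$ be the eigenspace of $\Ad h$ in $\fg_\C$ with eigenvalue $e^{-i\omega}$. The space $L^2([0,1],\fg_\C)$ is the sum of the spaces $e^{i\omega t}\fg_\omega$, and these are orthogonal both for the inner product and for the Hermitian form given by $B$. The boundary condition allows us to differentiate $y=\sum e^{i\omega t}y_\omega$ term by term. Thus $v_\omega=iD'_\omega y_\omega$, where $D'_\omega=\omega+i\ad H'$ acts on $\fg_\omega$.

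Let $\omega\ne0$. A vector in the kernel of $D'_\omega$ is fixed by $g'=he^{H'}$. It lies in the complexification of $\fc_u$, so it commutes with $H'$, and hence it is zero. Likewise a vector of $\cK_\omega$ killed by $\omega-i\ad A'$ is fixed by $k=e^{A'}h^{-1}$. It lies in $\ft_\C$, so it commutes with $A'$, and hence it is zero. The Schur complement $\Sigma'(\omega)$ of $D'_\omega$ on $\cP_\omega$ is therefore defined and invertible. Its inverse is the $\cP_\omega$ block of $(D'_\omega)^{-1}$. Since $v_{-\omega}=\bar v_\omega$, we obtain
\begin{equation}\label{hess}
Q(v)=2\sum_{\omega>0}\omega\,B\big(\Sigma'(\omega)^{-1}v_\omega,\bar v_\omega\big).
\end{equation}

The tangent space of $Y$ is defined by $\int_0^1B(v,\zeta)\,dt=0$ for $\zeta\in\fc_u$. As $\fc_u\subseteq\fg_0$, this only requires $v_0$ to be $B$-orthogonal to $\fc_u$. The complex vectors $v_\omega$ with $\omega>0$ are free. Moreover $\omega\Sigma'(\omega)^{-1}$ tends to the identity as $\omega\to\infty$. So (\ref{hess}) is a Fredholm form of finite even index. Its kernel is the space $T_0$ of real vectors in $\cP_0$ which are $B$-orthogonal to $\fc_u$.

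{\it Nondegeneracy.} Every real constant $v=V\in\cP_0$ with $he^{H'+V}\in C$ is again a critical point, with data $H'+V$. The map $V\mapsto he^{H'+V}$ is transversal to $C$ at $0$. Indeed, a vector $\zeta\in\fc_u$ which is $B$-orthogonal to $\cP_0$ lies in $\cK$. Then $\Ad(X(t))\zeta=\Ad(e^{tA'})\zeta\in\cK$, and $\zeta=0$ by (\ref{trans}). These critical points therefore form a manifold with tangent space $T_0=\ker Q$. This is the Morse--Bott condition.

For the given geodesic $h=\one$. The frequencies in (\ref{hess}) are then the numbers $2\pi m$, and $\Sigma'=\Sigma$. So (\ref{T}) gives $Q\ge0$.
\end{proof}

\begin{theorem}\label{testthm}
Let $G$ be simply connected, of compact or noncompact type. If the geodesic $e^{tA}e^{tH}$ passes the test (\ref{T}), then $t_{\rm cut}>1$. In particular it is the unique minimizer from $\one$ to $e^Ae^H$.
\end{theorem}

\begin{proof}
Suppose first that $H$ is generic. We use Morse--Bott theory on complete Hilbert manifolds \cite{Meyer}. For a Morse--Bott function which is bounded below and satisfies the Palais--Smale condition, there are finitely many critical manifolds below each level. Crossing one of them changes the homotopy type of the sublevel set by attaching a disc bundle whose rank is the index.

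By Lemmas \ref{manifold} and \ref{even} this applies to $E|_Y$, and no index equals $1$. So components of sublevel sets never merge, while each connected critical manifold of index $0$ creates a new component. Since $Y$ is path connected, there is only one such manifold. It must be the set of global minima. The given geodesic has index $0$, so it minimizes $E$ on $Y$, and $d(e^Ae^H)=|P|$.

This equality is a closed condition on $H$, and (\ref{T}) is an open one. By Lemma \ref{dense}, the equality holds for every $H$ which passes the test. Apply it to $(1+\epsilon)H$.
\end{proof}

\begin{corollary}\label{compact}
Let $G$ be simply connected and compact. Suppose that $t=1$ is not a conjugate time for the geodesics $e^{tH}$ in $G$ and $e^{tA}$ in $K$, for the bi-invariant metrics. If their Morse indices on $[0,1]$ are equal, then $e^{tA}e^{tH}$ is optimal on $[0,1]$.
\end{corollary}

\begin{proof}
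Let $n_-$ denote the number of negative eigenvalues. The two indices are $2\sum_{m\ge1}n_-(D_{2\pi m})$ and $2\sum_{m\ge1}n_-\big((2\pi m-i\ad A)|_{\cK_\C}\big)$, and all these operators are invertible. Inertia is additive over a block and its Schur complement. So the indices differ by $2\sum_{m\ge1}n_-(\Sigma(2\pi m))$, and their equality is (\ref{T}).
\end{proof}

\begin{example}
Consider the decomposition of type {\bf AIII} on $SU(n+1)$ with blocks of sizes $n$ and $1$. Let $2\pi i\mu_j$, with $\mu_0<\dots<\mu_n$, be the eigenvalues of $H$. Let $2\pi i\lambda_j$, with $\lambda_1<\dots<\lambda_n$, be those of its $n\times n$ block. If none of the differences below is an integer, the test reads
$$\sum_{i<j}\lfloor\mu_j-\mu_i\rfloor=\sum_{i<j}\lfloor\lambda_j-\lambda_i\rfloor .$$
Up to a common shift, all strictly interlacing sequences occur. For $\mu_j=j(1-\epsilon)$ and $\lambda_j=(j-\frac12)(1+\epsilon)$, with $\epsilon>0$ small, both sides equal $(n^3-n)/6$. The test thus certifies an open set of geodesics up to time $1$, although $e^{tH}$ stops minimizing at about time $1/n$.
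\end{example}

\begin{corollary}\label{times}
Let $G$ be simply connected, of compact or noncompact type. Let $\omega_H\ge0$ be the largest real number such that $i\omega_H$ is an eigenvalue of $\ad H$. Then
$$t_{\rm cut}\ge\frac{2\pi}{\max\big(\omega_H,\ \|\ad A|_\cK\|\big)} .$$
In the noncompact case, $t_{\rm cut}\ge2\pi/\|\ad A\|$ for every $P$.
\end{corollary}

\begin{proof}
By rescaling, it suffices to verify (\ref{T}) when the relevant denominator is less than $2\pi$. In the first case, $D_\omega$ and its $\cK$ block are invertible for all $\omega\ge2\pi$, and hence so is $\Sigma(\omega)$. Being positive for large $\omega$, it is positive on this whole half line. In the second case $\ad P$ is symmetric for $\langle\cdot|\cdot\rangle$, so $\Sigma(\omega)\ge\omega-i\ad A>0$ for $\omega\ge2\pi$.
\end{proof}

The minimizers of Theorem \ref{splitthm}(b) have $\omega_H=0$ and $\|\ad A|_\cK\|<2\pi$, so they pass the test. On a simply connected split group with finite center, the test is therefore necessary and sufficient for geodesics ending in a set of density one.

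\section{Example: The cut locus for $SL(3,\R)$}\label{SL3}

Let $G=SL(3,\R)$, $K=SO(3)$ and $B(Z,Z')=\tr(ZZ')$. In this case we can remove the restriction on $k$ in Theorem \ref{splitthm}(b), and locate the cut locus exactly.

\begin{theorem}
There is $\gamma_0$ such that, for $\gamma(S)\ge\gamma_0$, a matrix $x=ke^S\in SL(3,\R)$ lies in the cut locus if and only if $k$ is a rotation by the angle $\pi$. There are exactly two minimizers to $x$ in that case, and exactly one otherwise.
\end{theorem}

\begin{proof}
Let $\tilde d$ be the distance on the double cover $\tilde G$, whose maximal compact subgroup is the group of unit quaternions. Write the lifts of $k$ as $\pm q_s$, where $q_s=\cos s+\mathbf e\sin s$, $\mathbf e$ is a unit imaginary quaternion, and $0\le s\le\pi/2$. The rotation angle of $k$ is $2s$. Keeping $\mathbf e$ and $S$ fixed, put $f(s)=\tilde d(q_se^S)^2$ for $0\le s\le\pi$.

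The map $y\mapsto\theta(y)^{-1}$ preserves $\tilde d$. It sends $qe^S$ to $e^Sq^{-1}$, which is conjugate by $q$ to $q^{-1}e^S$. Since $-q_s=q_{\pi-s}^{-1}$, we have $\tilde d(-q_se^S)^2=f(\pi-s)$. Thus
$$d(x)^2=\min\big(f(s),f(\pi-s)\big).$$

We claim that $f(s)<f(\pi-s)$ for $s<\pi/2$ when $\gamma(S)$ is large. By Theorem \ref{splitthm}(c), $f(s)=|S|^2+8s^2+O(1/\gamma(S))$, which settles the case $s\le\pi/4$. It remains to show that $f$ is strictly increasing on $[\pi/4,3\pi/4]$.

The cut locus of the $3$-sphere is $\{-1\}$, so Theorem \ref{splitthm}(b) applies in $\tilde G$ for all $s\le3\pi/4$. Take $s\in[\pi/4,3\pi/4]$ and a maximum point $\xi$ for $q_se^S$. Let $a_1$ and $\kappa_1$ be as in Lemma \ref{toda}, and put $\eta=\kappa_1\xi^{-1}$. By (\ref{lower}),
$$f(s')\ge|a_1|^2+\delta(q_{s'}\eta)^2\qquad\text{for all }s',$$
with equality at $s'=s$. By (\ref{ell}), $\eta$ is close to $1$. So the real part of $q_{s'}\eta$ is strictly decreasing on $[\pi/4,3\pi/4]$, and the right side is strictly increasing there. Hence $f(s')>f(s)$ for $s<s'\le3\pi/4$, and the claim follows.

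If $s<\pi/2$, the only minimizer to $x$ is the projection of the unique minimizer to $q_se^S$. The latter stays optimal in $\tilde G$ slightly beyond its endpoint. The strict inequality between the two lifts persists by continuity, so $x$ is not a cut point. If $s=\pi/2$, the two lifts are at the same distance and each has a unique minimizer. These project to two different minimizers to $x$, which is therefore a cut point.
\end{proof}

When the axis of the half turn $k$ lies in no coordinate plane, the point $ke^S$ has trivial isotropy under conjugation by $K$. In this region the cut locus is thus a hypersurface whose generic points lie on regular orbits. This differs from $SU(2)$, where the cut locus lies in the singular part \cite{BR}, \cite{DS}.

\end{document}
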